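\documentclass[11pt]{article}

\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{hyperref}

\newcommand{\aX}{\mathcal{X}}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\dbid}{\tilde{b}}
\newcommand{\rbid}{\bar{b}}
\newcommand{\vdis}{\bm{\pi}}
\newcommand{\vrai}{\bm{\mu}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\bicore}{\mathcal{C}_2}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Bicore Characterization of Bidder Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After a first-price combinatorial auction, the seller can suggest a discount to each winner and a raise to each loser. Lahaie, Schaeffer, and Zhou showed that this feedback lies in the bicore of an associated bicooperative game exactly when it is valid and keeps every optimal allocation optimal, whichever bidders follow it. We give a short proof of their theorem. We attach one function to each bidder, an upper envelope of its possible updated bids after a constant shift. The bicore constraints and the validity conditions each become a one-line statement about these envelopes, and the theorem follows by comparing the two. As in the original proof, the allocation set is finite, the bicore constraints range over disjoint pairs of coalitions, and raises are not capped by valuations. The original assumption of agent-free-disposal is not needed.
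\end{abstract}

\section{Introduction}

An ad exchange that sells a single slot by first-price auction can tell each bidder afterwards how much it would have had to bid to win. The right feedback is less obvious when several slots are sold together, as in the commercial break of a video stream, because bid changes that are harmless one at a time can overturn the allocation when combined.

Suppose that a 30s break can hold either one long ad, which bids 12, or two short ads, which bid 10 and 8. The short ads win by a margin of 6. Either of them could lower its bid by 6, or the long ad could raise its bid by 6, and the allocation would still be optimal. If all three move together, they have to share that margin.

\citet{lahaie2025} determined how such margins can be shared in a general auction. They define a polyhedron of discounts and raises called the \emph{bicore}, with constraints indexed by pairs of coalitions. Their main result (Theorem~2 of their paper) says that feedback belongs to the bicore if and only if it meets some basic validity conditions and no group of bidders can displace an optimal allocation by following it.

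\paragraph{Our contributions.}
We give a simpler proof of this theorem. Adding a constant to a bid function does not affect which allocations are optimal, so discounting a bid $b_i$ by $\pi_i$ has the same effect as \emph{lifting} it to $\max\{\pi_i, b_i\}$. Discounts and raises then move bids in the same direction, and every updated bid lies between the original bid and one upper envelope. Feedback is in the bicore when the envelopes never sum to more than the optimal bid value. It is valid when the envelopes touch the bids at the optimal allocations. Each direction of the theorem takes a few lines from there.

This removes three parts of the original argument. To show that bicore feedback preserves optimality, that argument fixes a competing allocation, divides the updating agents into four classes, and tracks the bids of each class. We use one pointwise bound for all agents. Validity is obtained there from a separate lemma on VCG discounts and raises, while here it is the equality case of the same bound. For the converse, the original builds an update for each constraint and finds a comparison allocation by assuming that agents can be dropped from allocations (\emph{agent-free-disposal}). We obtain all the constraints from one update and make no such assumption.

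Our statement makes explicit two conventions of the original proof: the coalitions in a bicore constraint are disjoint, and raises are not capped by valuations. Section~\ref{sec:conventions} shows that the equivalence fails without either one.

\paragraph{Related Work.}
The model, the bicore and the theorem are due to \citet{lahaie2025}, who build on the bicooperative games of \citet{bilbao2000}. Theirs is the only earlier proof we know of.

The link between truncated bids $\max\{b_i - \pi_i, 0\}$ and the ordinary core goes back to the menu auctions of \citet{bernheim1986}. \citet{day2007} find a violated core constraint by solving one allocation problem with reduced bids, and \citet{niazadeh2016} use this test for core membership in ad auctions. Our equivalence~\eqref{eq:env-bicore} extends the test to raises, and its case $\vrai = \vzero$ is their observation. Similarly, \citet{hoy2013} express a condition on all coalitions through one inequality per outcome, with a maximum taken agent by agent. Checking a family of perturbations on its single worst member is a standard idea in optimization with interval costs; see \citet{aissi2009} and \citet[Section~3.1]{chassein2016}. What we add is that one envelope captures the bicore, validity and the worst update together. The proof does not rely on any result from these papers.

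\paragraph{Outline.}
Section~\ref{sec:prelims} sets up the model. Section~\ref{sec:bicore} defines the bicore, proves the theorem, and discusses the two conventions. Section~\ref{sec:conclusion} has closing remarks.

\section{Model and Preliminaries}
\label{sec:prelims}

The definitions in this section follow \citet{lahaie2025}. There is a set $N$ of $n$ agents and a finite, nonempty set $\aX$ of allocations. Agent $i$ has a valuation $v_i : \aX \to \reals_+$. It \emph{wins} in $x$ if $v_i(x) > 0$ and \emph{loses} in $x$ otherwise, and we write $w_i(x) = 1$ or $w_i(x) = 0$ accordingly. Its bid is a function $b_i : \aX \to \reals_+$ with $b_i \leq v_i$, so that $b_i(x) = 0$ wherever $i$ loses.

An allocation is \emph{optimal} for a profile of bids if it maximizes their sum. For the original bids $(b_1, \dots, b_n)$, we write $\aX^*$ for the set of optimal allocations and $V^*$ for their total bid value. An agent is \emph{winning} if it wins in some member of $\aX^*$, and \emph{losing} if it loses in some member of $\aX^*$. With ties, it may be both.

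\paragraph{Bid updating.}
\emph{Feedback} is a pair $(\vdis, \vrai)$ of vectors in $\reals_+^n$, giving a discount $\pi_i$ and a raise $\mu_i$ for each agent.

\begin{definition} \label{def:updates}
The \emph{discounted bid} of agent $i$ is $\dbid_i = \max\{b_i - \pi_i, 0\}$. A \emph{raised bid} is a non-negative function $\rbid_i$ that equals $b_i + \mu_i$ where $b_i > 0$, is at most $\mu_i$ where $b_i = 0$, and vanishes where $i$ loses.
\end{definition}

\noindent
Thus, pointwise on $\aX$,
\begin{equation} \label{eq:updates}
\dbid_i + \pi_i = \max\{\pi_i, b_i\}
\qquad \text{and} \qquad
b_i \leq \rbid_i \leq b_i + \mu_i w_i .
\end{equation}
The function $b_i + \mu_i w_i$ is itself a raised bid, which we call the \emph{full raise}.

\paragraph{Valid feedback.}
Discounts are meant for winners and should not exceed their bids, while raises are meant for losers.

\begin{definition} \label{def:valid}
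Feedback is \emph{valid} if each winning agent $i$ has $\mu_i = 0$ and $\pi_i \leq b_i(x^*)$ for all $x^* \in \aX^*$, and each losing agent $i$ has $\pi_i = 0$.
\end{definition}

\noindent
Under valid feedback, every agent has $\pi_i = 0$ or $\mu_i = 0$. An update by zero leaves a bid unchanged, so an agent asked both to discount and to raise effectively makes at most one of these updates.

\section{Multi-Agent Updates and the Bicore}
\label{sec:bicore}

\subsection{The Bicore}

For $S, T \subseteq N$, let
\[
V(S,T) = \max \Big\{ \sum_{i \in S \cup T} b_i(x) \;:\; x \in \aX, \text{ every } i \in T \text{ wins in } x \Big\},
\]
where the maximum of the empty set is $-\infty$. In particular, $V(N, \emptyset) = V^*$.

\begin{definition} \label{def:bicore}
The \emph{bicore} $\bicore(N,V)$ consists of the pairs $(\vdis, \vrai) \geq 0$ such that
\begin{equation} \label{eq:bicore}
\sum_{i \in S} \pi_i + \sum_{i \in T} \mu_i \;\leq\; V^* - V(N \setminus S, T)
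\qquad \text{for all disjoint } S, T \subseteq N.
\end{equation}
\end{definition}

\noindent
The seller's payoff $V^* - \sum_i \pi_i$ is left implicit. It is non-negative by the constraint for $(N, \emptyset)$.

\subsection{Main Characterization}

\begin{theorem}[\citealp{lahaie2025}] \label{thm:main}
For any feedback $(\vdis, \vrai)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $(\vdis, \vrai) \in \bicore(N,V)$.
\item[(b)] The feedback is valid and, for all $S, T \subseteq N$, each $x^* \in \aX^*$ is still optimal when the agents in $S$ apply their discounts and the agents in $T$ apply their raises, whichever raised bids they choose.
\end{enumerate}
\end{theorem}

\begin{proof}
Define the \emph{envelope} of agent $i$ by
\[
e_i = \max\{\pi_i,\; b_i + \mu_i w_i\} \;\geq\; b_i .
\]
In terms of envelopes, Definitions~\ref{def:bicore} and~\ref{def:valid} read
\begin{align}
(\vdis, \vrai) \in \bicore(N,V) &\iff \textstyle\sum_i e_i(x) \leq V^* \quad \text{for all } x \in \aX, \label{eq:env-bicore} \\
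(\vdis, \vrai) \text{ is valid} &\iff e_i(x^*) = b_i(x^*) \quad \text{for all } i \in N,\ x^* \in \aX^*. \label{eq:env-valid}
\end{align}
Indeed, the constraints~\eqref{eq:bicore} say that
\begin{equation} \label{eq:unfolded}
\sum_{i \in S} \pi_i + \sum_{i \in T} \big( b_i(x) + \mu_i \big) + \sum_{i \notin S \cup T} b_i(x) \;\leq\; V^*
\end{equation}
whenever $S$ and $T$ are disjoint and all agents in $T$ win in $x$. For fixed $x$, each agent can be placed independently in $S$, in $T$ (if it wins), or in neither, and its largest possible term is $e_i(x)$. This gives~\eqref{eq:env-bicore}. Next, $e_i(x^*) = b_i(x^*)$ means that $\mu_i = 0$ and $\pi_i \leq b_i(x^*)$ if $i$ wins in $x^*$, and that $\pi_i = 0$ if $i$ loses in $x^*$. This gives~\eqref{eq:env-valid}.

\medskip\noindent
(a) $\Rightarrow$ (b). For each $x^* \in \aX^*$ we have $\sum_i e_i(x^*) \leq V^* = \sum_i b_i(x^*)$ by~\eqref{eq:env-bicore}. Since $e_i \geq b_i$, equality holds term by term, so the feedback is valid by~\eqref{eq:env-valid}. Now take any profile of updated bids and add the constant $\pi_i$ to each discounted bid, which does not change the optimal allocations. By~\eqref{eq:updates}, the resulting functions $c_i$ satisfy $b_i \leq c_i \leq e_i$ for all $i$. Hence, for every $x \in \aX$,
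\[
\sum_i c_i(x) \;\leq\; \sum_i e_i(x) \;\leq\; V^* \;=\; \sum_i b_i(x^*) \;\leq\; \sum_i c_i(x^*).
\]

\noindent
(b) $\Rightarrow$ (a). Let the agents with $\pi_i > 0$, who have $\mu_i = 0$ by validity, apply their discounts, and let all others submit their full raises. Every agent $i$ now bids $e_i - \pi_i$. Any $x^* \in \aX^*$ is still optimal, so it maximizes $\sum_i e_i$. By~\eqref{eq:env-valid} this maximum is $\sum_i b_i(x^*) = V^*$, and~\eqref{eq:env-bicore} gives~(a).
\end{proof}

\begin{example}
In the auction from the introduction, let agent 1 be the long ad and agents 2 and 3 the short ads, so $V^* = 18$. Validity means $\pi_1 = \mu_2 = \mu_3 = 0$, $\pi_2 \leq 10$ and $\pi_3 \leq 8$. The envelopes then sum to at most 18 at every allocation without the long ad, and to $12 + \mu_1 + \pi_2 + \pi_3$ at the allocation with it. The bicore therefore consists of the valid feedback with $\mu_1 + \pi_2 + \pi_3 \leq 6$.
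\end{example}

\paragraph{A corollary.}
Of the $3^n$ constraints in~\eqref{eq:bicore}, at most $2^n$ are needed, and they can be checked by solving one allocation problem once $V^*$ is known. This is the bicore analog of the separation step of \citet{day2007}.

\begin{corollary} \label{cor:separation}
Given feedback $(\vdis, \vrai)$, let $x$ be optimal for the bids $\hat b_i = \max\{b_i + \mu_i w_i - \pi_i, 0\}$, and let $T = \{i : \hat b_i(x) > 0\}$. The feedback is in the bicore if and only if it satisfies constraint~\eqref{eq:bicore} for the pair $(N \setminus T, T)$.
\end{corollary}

\begin{proof}
Necessity is immediate. Since $\hat b_i = e_i - \pi_i$, the allocation $x$ maximizes $\sum_i e_i$. All agents in $T$ win in $x$, and for $S = N \setminus T$ the left side of~\eqref{eq:unfolded} equals $\sum_i e_i(x)$. The constraint for this pair thus gives $\sum_i e_i(x) \leq V^*$, and~\eqref{eq:env-bicore} applies.
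\end{proof}

\subsection{Two Conventions}
\label{sec:conventions}

The following remarks relate our statement to the printed one. They play no part in the proof. Both refer to a single-item auction with two agents, who bid their values of 3 and 1.

\begin{remark}[Disjoint coalitions]
\citet{lahaie2025} print the constraints~\eqref{eq:bicore} with $S$ and $T$ ranging over all subsets of $N$, but both directions of their proof work with disjoint pairs. The restriction is necessary. In the two-agent auction, the feedback $\vdis = (1,0)$, $\vrai = \vzero$ satisfies~(b), yet the pair $S = T = \{1\}$ would require $\pi_1 + \mu_1 \leq 3 - V(\{2\}, \{1\}) = 0$. Overlapping pairs only shrink the set in~(a), so our proof of (a) $\Rightarrow$ (b) covers that reading too.
\end{remark}

\begin{remark}[Uncapped raises]
The original model asks that bids stay below valuations and also that bid spaces be closed under raising. The original proof uses the first condition only to keep bids at zero where an agent loses, and it lets a raising agent add all of $\mu_i$ where it wins. Definition~\ref{def:updates} records this usage. If raised bids were capped at $v_i$, then~\eqref{eq:updates} and our proof of (a) $\Rightarrow$ (b) would still hold. The converse would be false: agent 2 could be sent any raise without effect, whereas the bicore requires $\mu_2 \leq 2$.
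\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Once a discount is viewed as a floor on the bid, the updates allowed by valid feedback have a greatest element, the profile of envelopes. The theorem of \citet{lahaie2025} then says that the optimal allocations survive every update exactly when this profile leaves the optimal value unchanged. The argument uses no structure on the finite set of allocations, so it also applies when agents cannot be dropped freely, for instance when every position in a commercial break must be filled. Corollary~\ref{cor:separation} allows bicore feedback to be computed by constraint generation, provided the allocation solver accepts the modified bids. We have not tested whether this is fast enough for real-time auctions.

\end{document}
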